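\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{defn}[thm]{Definition}
\newtheorem{example}[thm]{Example}
\newtheorem{rmk}[thm]{Remark}

\newcommand{\Rc}{\mathcal{R}}
\newcommand{\Cc}{\mathcal{C}}
\newcommand{\Fc}{\mathcal{F}}
\newcommand{\Sk}{\mathfrak{S}_k}
\newcommand{\Eb}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}

\begin{document}

\title{Comparing relationally exchangeable structures}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A relationally exchangeable structure does not record the names of its elements, so two such structures come with no correspondence between them.
We determine, up to constant factors, how many relations must be observed to decide whether two structures have the same law.
For relations on up to $r\geq2$ elements, $k$ recurring elements, and alternatives at distance $\delta$, the answer is
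$k^{(2r+1)/3}\delta^{-4/3}+k^{(r+1)/2}\delta^{-2}\sqrt{\log k}$.
For edge exchangeable graphs and fixed $\delta$, this is $k^{5/3}$.
\end{abstract}

\maketitle

\section{Introduction}\label{section:introduction}

Suppose that two ecologists each catch $n$ animals, and that each reports only which of her animals belong to the same species.
The reports are two exchangeable partitions of $[n]:=\{1,\ldots,n\}$, whose laws are governed by the ranked species frequencies of the two populations \cite{Kingman}.
To decide whether the laws agree, we can estimate both lists of frequencies and compare them.
With at most $k$ species, order $k/\log k$ animals suffice for any fixed accuracy \cite{HJW,VV}.

Suppose instead that two telephone companies each release $n$ calls sampled from their logs, with the customers' names removed.
The reports are now edge exchangeable graphs \cite{CDedge}.
We can see that two calls in the same report share a customer, but nothing links a customer in one report to a customer in the other.
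Estimating the calling frequencies among $k$ customers takes order $k^2$ calls.
If the customers carried the same names in both reports, then order $k^{4/3}$ calls would be enough to test whether the frequencies agree \cite{CDVV}.
How many calls are needed without the names?

The question applies equally to lists of coauthors, to paths through a network, and to all the {\em relationally exchangeable structures} of Crane and Dempsey \cite{CD}.
Their representation theorem says that such a structure arises by drawing relations independently from a possibly random distribution $f$ and erasing the names of the elements.
We ask how many relations are needed to tell whether two structures come from the same $f$, or from distributions that remain at $\ell^1$ distance at least $\delta$ however their elements are matched.
When the largest relations involve $r\geq2$ elements and $k$ elements recur, we show that the answer has exact order
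\begin{equation}\label{eq:Psi}
\Psi(k,\delta):=\frac{k^{(2r+1)/3}}{\delta^{4/3}}+\frac{k^{(r+1)/2}\sqrt{\log k}}{\delta^{2}}.
\end{equation}
At fixed $\delta$, the telephone companies must therefore release order $k^{5/3}$ calls.

The two closest earlier results each suggest a different answer.
Wu, Xu and Yu \cite{WXY} found the threshold for detecting that two unlabeled graphs were subsampled from a common Erd\H{o}s--R\'enyi graph.
For a dense parent graph it lies at order $k^{3/2}\sqrt{\log k}$ edges.
This accounts for the second term of \eqref{eq:Psi}, and our lower bound for that term adapts their second moment calculation.
At fixed $\delta$, however, the first term is larger by a power of $k$.
It comes from a different obstruction, which persists even if we are told the correspondence up to swaps within prescribed pairs of elements.

In the other direction, Diakonikolas, Gouleakis, Kane, Peebles and Price \cite{DGKPP} showed that comparing two distributions on $N$ named points, with error probability $\exp(-x)$, takes order
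$N^{2/3}x^{1/3}\delta^{-4/3}+(\sqrt{Nx}+x)\delta^{-2}$ observations.
For a population of $k$ elements, running their test on all $k!$ correspondences gives \eqref{eq:Psi} with an extra factor $(\log k)^{1/3}$ in the first term.
Their test is optimal, so improving the individual tests cannot remove this factor.
We remove it by letting the plausible correspondences share information.
Our test also applies to infinite populations, and to structures with the non-recurring elements called {\em blips} in \cite{CD}.

Other nearby work concerns different questions.
Fei \cite{Fei} tests properties of the support of a single distribution on edges, Canonne and Wimmer \cite{CW} test identity under the promise that two distributions agree up to a permutation, and Dan \cite{Dan} compares samples in which each observation is an entire unaligned graph.
To our knowledge the present question has not been treated, even for graphs.
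Theorem \ref{thm:main} gives the precise answer.

\section{Comparing Two Structures}

\subsection{Relations and cells}

Let $\Rc$ be a set of finite relational structures, all of one signature, with domains in $\mathbb{Z}_+:=\{1,2,\ldots\}$.
Its members are the possible {\em relations}.
We assume that $\Rc$ is closed under renaming elements and has finitely many isomorphism types.
We write $r$ for the largest size of a domain and assume $r\geq2$.

A {\em cell} is obtained from a member of $\Rc$ by declaring some of its elements, possibly none, to be {\em blips} and forgetting their names.
Thus two cells are equal if some isomorphism between them fixes the named elements and sends blips to blips.
Let $v(e)\subset\mathbb{Z}_+$ be the set of named elements of the cell $e$.
A permutation $\pi$ of $\mathbb{Z}_+$ acts on cells by renaming, and $\pi e$ depends only on the restriction of $\pi$ to $v(e)$.

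Let $\Fc$ be the set of probability distributions on cells.
Given $f\in\Fc$, draw an i.i.d.\ sequence of cells from $f$, replace each blip by an element used nowhere else, and keep the resulting sequence only up to a simultaneous renaming of all elements.
We write $\varepsilon_f$ for the law of this structure.
Crane and Dempsey \cite{CD} proved that every relationally exchangeable law is a mixture of the $\varepsilon_f$.
(They number the blips within a relation, which has no effect on $\varepsilon_f$.)
A single realization involves only one component of the mixture, so it is these components that we compare.
We measure their separation by
\[
d(f,g):=\inf_{\pi}\sum_e|f_e-g_{\pi e}|.
\]

Let $\Cc_k$ be the set of cells with $v(e)\subseteq[k]$, and let $\Fc_k\subset\Fc$ be the set of distributions on $\Cc_k$.
For $f,g\in\Fc_k$ the infimum is attained in the group $\Sk$ of permutations of $[k]$.
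Indeed, the sum equals $2-2\sum_e f_e\wedge g_{\pi e}$, only cells with $v(e)\subseteq[k]\cap\pi^{-1}[k]$ contribute to the last sum, and the restriction of $\pi$ to $[k]\cap\pi^{-1}[k]$ extends to a member of $\Sk$.

To allow infinite populations, let $\Fc_{k,\delta}\supseteq\Fc_k$ consist of those $f\in\Fc$ for which some set $E_f$ of $k$ elements satisfies
\[
f\{e: v(e)\not\subseteq E_f\}\leq\delta/10.
\]
Given $\delta>0$, every $f\in\Fc$ belongs to $\Fc_{k,\delta}$ for all large $k$.

\begin{example}
For telephone calls, $\Rc$ consists of the ordered pairs of distinct elements and $r=2$.
The cells have the forms $(u,u')$, $(u,\ast)$, $(\ast,u)$ and $(\ast,\ast)$, where $\ast$ stands for a customer who never takes part in another call.
A distribution lies in $\Fc_{k,\delta}$ if, outside a fraction $\delta/10$ of the calls, all the regular customers involved come from a fixed list of $k$.
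\end{example}

\begin{defn}[Test]
A {\em test based on $n$ relations} is a randomized rule that observes the first $n$ relations of each of two independent structures, with laws $\varepsilon_f$ and $\varepsilon_g$, and then accepts or rejects.
\end{defn}

\begin{rmk}[Notation]
Positive constants $c,C$ depend only on $\Rc$ and may change from line to line.
We take $k$ to be large in terms of $\Rc$, and $o(1)$ refers to $k\to\infty$, uniformly in the other parameters.
We put $L:=\log k$ and $N:=|\Cc_k|$, so that $ck^r\leq N\leq Ck^r$.
\end{rmk}

We first construct the core of the test, then the structures that are hardest to compare, and finally combine the two in Theorem \ref{thm:main}.

\subsection{Construction of the test}

In this section $f,g\in\Fc_k$ and the cells themselves are observed, so the only missing information is the correspondence $\pi\in\Sk$.
We work with square roots of counts, whose fluctuations are bounded whatever the frequencies.
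Put $h(\lambda):=\Eb\sqrt X$, where $X$ is Poisson with mean $\lambda$.

\begin{lemma}\label{lemma:root}
For $x,y,\lambda\geq0$ and $p\geq2$,
\begin{gather}
|x-y|\leq2\sqrt{1+x+y}\,|h(x)-h(y)|,\qquad |x\wedge1-y\wedge1|\leq3|h(x)-h(y)|,\label{eq:h}\\
\Eb|\sqrt X-h(\lambda)|^p\leq(Cp)^{p/2}(\lambda\wedge1).\label{eq:moment}
\end{gather}
\end{lemma}

\begin{proof}
By Jensen's inequality,
\[
h'(\lambda)=\Eb(\sqrt{X+1}-\sqrt X)\geq\tfrac12\Eb(X+1)^{-1/2}\geq\tfrac12(1+\lambda)^{-1/2},
\]
which gives \eqref{eq:h}.
Since $y\log(y/\lambda)-y+\lambda\geq(\sqrt y-\sqrt\lambda)^2$, the Chernoff bound gives $\Pb(|\sqrt X-\sqrt\lambda|\geq s)\leq2\exp(-s^2)$.
Hence $\Eb|\sqrt X-\sqrt\lambda|^p\leq(Cp)^{p/2}$.
For $\lambda\leq1$ we also have $\Eb X^{p/2}\leq\lambda\sum_{j\geq1}j^{p/2}/j!\leq\lambda(Cp)^{p/2}$.
Centering increases either moment by a factor of at most $2^p$, and \eqref{eq:moment} follows.
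\end{proof}

Let $a:=nf$ and $b:=ng$.
For $e\in\Cc_k$, let $X_e,X'_e$ be Poisson with mean $a_e$ and let $Y_e,Y'_e$ be Poisson with mean $b_e$, all independent.
These are the cell counts in four batches whose sizes are independent and Poisson with mean $n$.
For weights $w\in(0,1]^{\Cc_k}$ and $\pi\in\Sk$, define
\begin{align*}
Z_w(\pi)&:=\sum_e w_e\big(\sqrt{X_e}-\sqrt{Y_{\pi e}}\big)\big(\sqrt{X'_e}-\sqrt{Y'_{\pi e}}\big),\\
D_w(\pi)&:=\Eb Z_w(\pi)=\sum_e w_e\big(h(a_e)-h(b_{\pi e})\big)^2.
\end{align*}
We omit the subscript when $w\equiv1$.
By \eqref{eq:h} and the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:CS}
\Big(\sum_e|a_e-b_{\pi e}|\Big)^2\leq4D_w(\pi)\sum_e\frac{1+a_e+b_{\pi e}}{w_e}.
\end{equation}

\begin{lemma}\label{lemma:uniform}
Fix $w$, a set $\Pi\subseteq\Sk$, and a partition of $\Cc_k$ into $J$ classes $W_j$.
Suppose that the members of $\Pi$ have at most $\exp(x_j)$ distinct restrictions to $W_j$, where $x_j\geq k$, and put $V_j:=\sum_{e\in W_j}w_e^2(a_e\wedge1)^2$.
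With probability at least $1-4J\exp(-2k)$,
\begin{equation}\label{eq:uniform}
|Z_w(\pi)-D_w(\pi)|\leq\tfrac12D_w(\pi)+C\sum_j\big(\sqrt{V_jx_j}+x_j\big)\quad\text{for all }\pi\in\Pi.
\end{equation}
\end{lemma}

\begin{proof}
Fix $j$ and $\pi$, and let all sums run over $W_j$.
Put $\Delta_e:=h(a_e)-h(b_{\pi e})$ and $D^j:=\sum w_e\Delta_e^2$.
Write the two random factors in $Z_w(\pi)$ as $\Delta_e+\xi_e$ and $\Delta_e+\xi'_e$.
The $\xi_e,\xi'_e$ are independent and centered, and $W_j$ contributes
\begin{equation}\label{eq:split}
\sum w_e\Delta_e(\xi_e+\xi'_e)+\sum w_e\xi_e\xi'_e
\end{equation}
to $Z_w(\pi)-D_w(\pi)$.
By \eqref{eq:moment}, $\Eb|\xi_e|^p\leq(Cp)^{p/2}s_e$, where $s_e:=a_e\wedge1+b_{\pi e}\wedge1\leq2$.
In particular the $\xi_e$ are uniformly sub-Gaussian.
The first sum in \eqref{eq:split} is therefore at most $C\sqrt{xD^j}$ in absolute value, except with probability $2\exp(-x)$.

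For the second sum we use Bernstein's inequality \cite[Theorem 2.10]{BLM}: if independent centered variables $\zeta_e$ satisfy $\sum\Eb|\zeta_e|^p\leq\frac12p!\,V\beta^{p-2}$ for all integers $p\geq2$, then $|\sum\zeta_e|\leq\sqrt{2Vx}+\beta x$ except with probability $2\exp(-x)$.
Here $\Eb|w_e\xi_e\xi'_e|^p\leq p!\,C^pw_e^2s_e^2$.
By \eqref{eq:h}, $s_e\leq2(a_e\wedge1)+3|\Delta_e|$, so $\sum w_e^2s_e^2\leq8V_j+18D^j$.
Thus, except with probability $4\exp(-x)$, the absolute value of \eqref{eq:split} is at most
\[
C\big(\sqrt{xD^j}+\sqrt{xV_j}+x\big)\leq\tfrac12D^j+C'\big(\sqrt{xV_j}+x\big).
\]
This event depends on $\pi$ only through its restriction to $W_j$.
Take $x=3x_j$, apply a union bound over the restrictions, and sum over $j$.
\end{proof}

With $\Pi=\Sk$ and a single class, the error term in \eqref{eq:uniform} can have order $\sqrt{nk\log k}$.
At fixed $\delta$ we need $\sqrt{nk}$.
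To gain this factor, we first discard every $\pi$ that is not a near isomorphism from $f$ to $g$.
If the survivors send a cell $e$ to $m$ different cells, then those cells typically all have about the same frequency as $e$.
Pooling their counts estimates that frequency as if the sample were $m$ times larger, which lets us find the noisy cells and reduce their weight.
The variance coming from such cells drops to order $n/m$, while the survivors act on them in only $\exp(O(k\log 2m))$ ways.
The resulting errors $\sqrt{nk\log(2m)/m}$ are summable over dyadic $m$.

Using a preliminary sample to damp frequent cells is the flattening idea of Diakonikolas and Kane \cite{DK}.
The new ingredient is the pooling along near isomorphisms.

\begin{prop}\label{prop:test}
Let $0<\delta\leq1$.
There is a rule which, from at most $C\Psi(k,\delta)$ independent cells drawn from each of $f,g\in\Fc_k$, decides between $d(f,g)=0$ and $d(f,g)\geq\delta$ with error probability at most $\exp(-k)$.
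\end{prop}

\begin{proof}
Let
\begin{equation}\label{eq:n}
n:=\Big\lceil K\big(N^{2/3}k^{1/3}\delta^{-4/3}+\sqrt{NkL}\,\delta^{-2}\big)\Big\rceil,
\end{equation}
where $K\geq1$ is a large constant.
The constants $C_1,C_2$ below do not depend on $K$.
Note that $n\geq ck^{5/3}$.
We use two independent sets of counts $(X,X',Y,Y')$, together with an extra batch of exactly $n$ cells from $g$.
Except with probability $2\exp(-cn)$, this takes at most $9n$ cells from each distribution.
If it takes more, we answer arbitrarily.

\smallskip
{\em Step 1: screening.}
Apply Lemma \ref{lemma:uniform} to the first set of counts, with $w\equiv1$, all of $\Sk$, and one class.
Then $x_1=kL\leq n\wedge N$ and $V_1\leq n\wedge N$, so the last term of \eqref{eq:uniform} is at most $t_1:=C_1\sqrt{(n\wedge N)kL}$.
Put
\[
\Pi:=\{\pi\in\Sk: Z(\pi)\leq t_1\},
\]
and reject if $\Pi$ is empty.
From now on we condition on the first set of counts and assume that \eqref{eq:uniform} holds for it.
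Then $\Pi$ contains every $\pi$ with $D(\pi)=0$, and $D(\pi)\leq4t_1$ for all $\pi\in\Pi$.

If $n\geq N$, we accept whenever $\Pi$ is nonempty.
This is correct, because when $d(f,g)\geq\delta$, \eqref{eq:CS} gives
$D(\pi)\geq n\delta^2/12\geq K\sqrt{NkL}/12>4t_1$ for every $\pi$.

Assume henceforth that $n<N$ and $\Pi\neq\emptyset$.
Since $n\geq ck^{5/3}$, we have $4t_1\leq nk^{-1/4}$.
Together with \eqref{eq:CS}, this gives
\begin{equation}\label{eq:near}
D(\pi)\leq nk^{-1/4}\quad\text{and}\quad\sum_e|a_e-b_{\pi e}|\leq4Nk^{-1/8},\qquad\pi\in\Pi.
\end{equation}

\smallskip
{\em Step 2: a short list of survivors.}
Put $m:=\lfloor(N/n)\wedge L\rfloor\geq1$.
For $T\subseteq\Pi$, an element $u$ and a cell $e$, write $Tu:=\{\tau u:\tau\in T\}$ and $Te:=\{\tau e:\tau\in T\}$.
Call $u\in[k]$ {\em new for $\pi$} if $|Tu|<m$ and $\pi u\notin Tu$.

Start from $T=\emptyset$.
As long as some $\pi\in\Pi$ has more than $k/L$ new elements, add one such $\pi$ to $T$.
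Each addition increases $\sum_u(|Tu|\wedge m)$ by more than $k/L$, and this sum never exceeds $km$.
The process therefore stops with
\begin{equation}\label{eq:T}
1\leq|T|\leq mL\leq L^2,
\end{equation}
and then every $\pi\in\Pi$ has at most $k/L$ new elements.

\smallskip
{\em Step 3: pooling.}
For each cell $e$, put $m_e:=|Te|\wedge m$ and choose $\Gamma_e\subseteq Te$ of size $m_e$.
Let $P_e$ be the number of draws in the extra batch that fall in $\Gamma_e$, and define
\[
w_e:=\max\Big\{\frac1m,\ \frac1{1+P_e}\Big\}.
\]
We claim that, except with probability $2\exp(-n/(2L^6))$,
\begin{equation}\label{eq:weights}
U:=\sum_eP_e\leq3N\quad\text{and}\quad U':=\sum_em_ew_e^2(a_e\wedge1)^2\leq5n.
\end{equation}

The variable $P_e$ is binomial with mean
\[
\beta_e:=\sum_{e'\in\Gamma_e}b_{e'}\leq ma_e+\sum_{\tau\in T}|a_e-b_{\tau e}|.
\]
By \eqref{eq:near} and \eqref{eq:T}, $\Eb U\leq mn+4L^2Nk^{-1/8}\leq2N$.

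Next, call $e$ {\em good} if $b_{\tau e}\geq(a_e\wedge1)/2$ for every $\tau\in T$.
A binomial variable with mean $\beta_e>0$ satisfies $\Eb(1+P_e)^{-1}\leq1/\beta_e$.
For good $e$ with $a_e>0$ we have $\beta_e\geq m_e(a_e\wedge1)/2$, and so
\[
\Eb\,m_ew_e^2\leq1+m_e/\beta_e\leq1+2/(a_e\wedge1).
\]
The good cells thus contribute at most $\sum_e3a_e=3n$ to $\Eb U'$.
If $e$ is not good, then \eqref{eq:h} gives $a_e\wedge1\leq6|h(a_e)-h(b_{\tau e})|$ for some $\tau\in T$.
These cells contribute at most
\[
36m\sum_{\tau\in T}D(\tau)\leq36L^3nk^{-1/4}\leq n.
\]
Hence $\Eb U'\leq4n$.

Each cell lies in at most $|T|$ of the sets $\Gamma_e$.
Changing one of the $n$ draws therefore changes at most $2|T|$ of the $P_e$, each by one, and changes $U$ and $U'$ by at most $2L^3$.
By the bounded differences inequality \cite[Theorem 6.2]{BLM}, each of $U,U'$ exceeds its mean by more than $n$ with probability at most $\exp(-n/(2L^6))$.
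This proves the claim.
We now also condition on the extra batch and assume \eqref{eq:weights}.

\smallskip
{\em Step 4: the decision.}
Partition $\Cc_k$ into $W_\ast:=\{e: rm_e\geq m\}$ and
\[
W_j:=\{e\notin W_\ast: 2^j\leq m_e<2^{j+1}\},\qquad0\leq j\leq\log_2m.
\]
By \eqref{eq:weights}, $V_j\leq5n2^{-j}$ and $V_\ast\leq5rn/m$.
For $W_\ast$ we take $x_\ast:=kL$.

Let $e\in W_j$ and $u\in v(e)$.
Then $m_e<m$, so $|Te|=m_e$.
Every member of $Tu$ is a named element of a cell in $Te$, and hence
\[
|Tu|\leq rm_e<m\wedge r2^{j+1}.
\]
For each $\pi\in\Pi$, it follows that either $\pi u\in Tu$ or $u$ is new for $\pi$.
We can therefore specify the restriction of $\pi$ to $W_j$ by recording, for each such $u$, a member of $Tu$ or the word ``new'', and then listing the images of the new elements.
There are at most $(r2^{j+1})^kk^{k/L}$ possible records, so we may take $x_j:=k(1+\log(r2^{j+1}))$.

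Now apply Lemma \ref{lemma:uniform} to the second set of counts.
We have
\[
\sum_j\sqrt{V_jx_j}\leq C\sqrt{nk}\sum_{j\geq0}\sqrt{(j+1)2^{-j}}\leq C\sqrt{nk},
\qquad x_\ast+\sum_jx_j\leq CkL\leq C\sqrt{nk}.
\]
Since $1/m\leq2(1/L+n/N)$, we also have $V_\ast x_\ast\leq C(nk+n^2kL/N)$.
The last term of \eqref{eq:uniform} is thus at most
\[
t_2:=C_2\big(\sqrt{nk}+n\sqrt{kL/N}\big).
\]
We accept if and only if $Z_w(\pi)\leq t_2$ for some $\pi\in\Pi$.

Suppose that \eqref{eq:uniform} holds.
If $d(f,g)=0$, then some $\pi\in\Pi$ has $D_w(\pi)=0$, and we accept.
Let $d(f,g)\geq\delta$ instead.
Since $1/w_e=m\wedge(1+P_e)$,
\[
\sum_e\frac{1+a_e+b_{\pi e}}{w_e}\leq N+U+2mn\leq6N,
\]
so \eqref{eq:CS} gives $D_w(\pi)\geq n^2\delta^2/(24N)$ for every $\pi$.
By \eqref{eq:n}, $n^2\delta^2/N$ is at least $K^{3/2}\sqrt{nk}$ and at least $Kn\sqrt{kL/N}$.
For large $K$ we get $D_w(\pi)>4t_2$, hence $Z_w(\pi)>t_2$ for all $\pi\in\Pi$, and we reject.

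The exceptional events have total probability at most
\[
2\exp(-cn)+2\exp(-n/(2L^6))+4(3+\log_2L)\exp(-2k)\leq\exp(-k).\qedhere
\]
\end{proof}

\subsection{Indistinguishable structures}

We give one construction for each term of \eqref{eq:Psi}.
Throughout this section $n\geq k$, $0<\delta\leq1/200$, and
\[
\eta:=100\delta,\qquad q:=\lfloor k/(2r)\rfloor,\qquad M:=q^r.
\]
For a nonnegative vector $a$ we write $|a|:=\sum_ea_e$.

\begin{defn}[Hard pair]\label{defn:hard}
A {\em hard pair} consists of two laws $\mathsf H_0,\mathsf H_1$ for nonnegative vectors $(a,b)$, indexed by the cells of $\Cc_k$ without blips and satisfying $|a|,|b|\geq2n$, such that:
\begin{itemize}
\item[(a)] under $\mathsf H_0$, there is always a $\pi\in\Sk$ with $b_{\pi e}=a_e$ for all $e$;
\item[(b)] under $\mathsf H_1$, $d(a/|a|,b/|b|)\geq\delta$ with probability $1-o(1)$;
\item[(c)] if, given $(a,b)$, the counts $X_e,Y_e$ are independent and Poisson with means $a_e,b_e$, then the laws $Q_0,Q_1$ of $(X,Y)$ under $\mathsf H_0,\mathsf H_1$ are within $1/20$ in total variation.
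\end{itemize}
\end{defn}

We verify (c) by bounding $\chi^2:=\sum Q_0^2/Q_1-1$, since the total variation distance is at most $\frac12\sqrt{\chi^2}$.

For (b) we use the following observation.
Suppose that, after conditioning on $b$ and possibly other variables, there are $M'\geq M/2$ cells whose values $a_e$ are independent and uniform on $\{\lambda(1-\eta),\lambda(1+\eta)\}$.
For fixed $\pi$, each of these cells satisfies $|a_e-b_{\pi e}|\geq\lambda\eta$ with probability at least $1/2$, independently of the others.
By Hoeffding's inequality and a union bound,
\begin{equation}\label{eq:far}
\min_{\pi\in\Sk}\sum_e|a_e-b_{\pi e}|\geq\lambda\eta M'/4
\end{equation}
except with probability $k!\exp(-M/16)$.
This is $o(1)$ because $r\geq2$.

Fix a member of $\Rc$ with domain $[r]$, and disjoint sets $I_1,\ldots,I_r\subseteq[k]$ of size $2q$.
We identify $(u_1,\ldots,u_r)\in I_1\times\cdots\times I_r$ with the cell obtained by renaming each $i$ as $u_i$.
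Distinct tuples give distinct cells.
Cells not mentioned in a construction have $a_e=b_e=0$.

The first construction hides light cells among heavy ones, a standard device for distributions on named points \cite{Batu,DK}.
A generic set of heavy cells would reveal the correspondence between the two structures.
We prevent this by arranging the elements in pairs and making the heavy cells invariant under every swap within a pair.

\begin{prop}\label{prop:pairs}
There is a constant $c_1>0$ such that a hard pair exists whenever $n\leq M/4$ and $n^3\eta^4\leq c_1M^2q$.
\end{prop}

\begin{proof}
Identify each of $I_1,I_2$ with $[q]\times\{\pm1\}$, and identify $q$ elements of each remaining $I_i$ with $[q]$.
For $z\in[q]^r$, the {\em block} $z$ consists of the four cells
\[
((z_1,i),(z_2,j),z_3,\ldots,z_r),\qquad i,j\in\{\pm1\}.
\]
Put $\lambda:=n/M$.
Independently declare each block {\em heavy} with probability $\lambda$ and {\em light} otherwise.
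On a heavy block put $a_e=b_e=1$.
On a light block $z$, give the cell indexed by $(i,j)$ the values
\[
a_e=\lambda(1+\eta s_zij),\qquad b_e=\lambda(1+\eta s'_zij),
\]
where the $s_z$ are independent uniform signs.
Under $\mathsf H_1$, the $s'_z$ are further independent uniform signs.
Under $\mathsf H_0$, we draw independent uniform signs $\sigma_1,\ldots,\sigma_q,\omega_1,\ldots,\omega_q$ and put $s'_z:=\sigma_{z_1}\omega_{z_2}s_z$.

In both cases $|a|=|b|\geq4\lambda M=4n$.
Property (a) holds with $\pi$ acting by $(u,i)\mapsto(u,\sigma_ui)$ on $I_1$ and by $(u,j)\mapsto(u,\omega_uj)$ on $I_2$.
With probability $1-o(1)$ there are at most $2n\leq M/2$ heavy blocks, and then $|a|\leq12n$.
Applying \eqref{eq:far} to one cell from each light block shows that, under $\mathsf H_1$,
\[
d(a/|a|,b/|b|)\geq\frac{\lambda\eta M/8}{12n}=\frac{\eta}{96}\geq\delta
\]
with probability $1-o(1)$.
This is (b).

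For (c), let $H$ be the law of the four counts $X_e$ in a heavy block, and let $p_\pm$ be their law in a light block with sign $\pm1$.
Put $\mu:=(p_++p_-)/2$ and $\psi:=(p_+-p_-)/2$.
Under $\mathsf H_1$ the blocks are independent, and the eight counts in each have law
\[
Q:=\lambda H\otimes H+(1-\lambda)\mu\otimes\mu.
\]
Under $\mathsf H_0$, given $\sigma$ and $\omega$, the blocks are independent and block $z$ has law $Q+\sigma_{z_1}\omega_{z_2}R$, where $R:=(1-\lambda)\psi\otimes\psi$ has total mass zero.

Poisson probabilities satisfy
$\sum_\ell\mathrm{Poi}_x(\ell)\mathrm{Poi}_y(\ell)/\mathrm{Poi}_1(\ell)=\exp((x-1)(y-1))$.
Multiplying over the four cells gives $\sum p_sp_{s'}/H=\exp(4(1-\lambda)^2+4ss'\lambda^2\eta^2)$, and therefore
\[
\sum\psi^2/H=\exp(4(1-\lambda)^2)\sinh(4\lambda^2\eta^2)\leq C\lambda^2\eta^2.
\]
Since $Q\geq\lambda H\otimes H$,
\[
\theta:=\sum R^2/Q\leq\lambda^{-1}\Big(\sum\psi^2/H\Big)^2\leq C\lambda^3\eta^4.
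\]
Thus $\gamma:=\theta M/q\leq Cn^3\eta^4/(M^2q)$ is at most $1/10$ when $c_1$ is small.

Expand $Q_0^2$ using two independent copies of $(\sigma,\omega)$.
Their coordinatewise product is again uniform, so with $S:=\sum_u\sigma_u$ and $S':=\sum_u\omega_u$,
\[
1+\chi^2=\Eb\prod_z(1+\theta\sigma_{z_1}\omega_{z_2})\leq\Eb\exp(\gamma SS'/q)\leq\Eb\exp(\gamma^2S^2/(2q)).
\]
Here we used $\theta\leq1$ and $\Eb\exp(xS')\leq\exp(qx^2/2)$.
For an independent standard normal variable $G$, the last expectation equals
\[
\Eb\exp(\gamma GS/\sqrt q)\leq\Eb\exp(\gamma^2G^2/2)=(1-\gamma^2)^{-1/2}.
\]
Hence $\chi^2\leq1/100$, which gives (c).
\end{proof}

The second construction hides the entire correspondence.
The calculation by cycles follows the method of \cite{WXY}.

\begin{prop}\label{prop:cycles}
A hard pair exists whenever $n^2\eta^4\leq Mq(\log q)/256$.
\end{prop}

\begin{proof}
Use $q$ elements of each $I_i$, so that the cells are indexed by $[q]^r$.
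Put $\lambda:=4n/M$, $a_e:=\lambda(1+\eta s_e)$ and $b_e:=\lambda(1+\eta s'_e)$, with independent uniform signs $s_e$.
Under $\mathsf H_1$, the $s'_e$ are further independent uniform signs.
Under $\mathsf H_0$, put $s'_{\pi e}:=s_e$, where $\pi$ applies independent uniform permutations of $[q]$ to the first two coordinates.
Then (a) holds, and $|a|,|b|\geq2n$ because $\eta\leq1/2$.

With probability $1-o(1)$, both $|a|$ and $|b|$ are within $\lambda\eta M/16$ of $\lambda M$.
In that case $a/|a|$ and $b/|b|$ are within $\eta/16$ in $\ell^1$ of $a/(\lambda M)$ and $b/(\lambda M)$, respectively.
By \eqref{eq:far} with $M'=M$, the distance in (b) is at least $\eta/4-\eta/8\geq\delta$ with probability $1-o(1)$.

For (c), let $p_\pm$ be the Poisson laws with means $\lambda(1\pm\eta)$.
Put $\mu:=(p_++p_-)/2$ and $\varphi:=(p_+-p_-)/(p_++p_-)$.
Under $\mu$, the function $\varphi$ has mean zero and variance
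\[
\kappa\leq\sum(\sqrt{p_+}-\sqrt{p_-})^2\leq\lambda\big(\sqrt{1+\eta}-\sqrt{1-\eta}\big)^2\leq2\lambda\eta^2.
\]
The hypothesis therefore gives $\kappa^2M\leq(q\log q)/4$.

Under $Q_1$ all counts are independent with law $\mu$.
Given $\pi$, the law of the counts under $\mathsf H_0$ has density $\prod_e(1+\varphi(X_e)\varphi(Y_{\pi e}))$ with respect to $Q_1$.
The inner product of two such densities, for $\pi$ and $\pi'$, is the sum of $\kappa^{2|W|}$ over the sets $W$ of cells with $\pi W=\pi'W$.
These sets are the unions of cycles of $\rho:=\pi^{-1}\pi'$, so
\[
1+\chi^2=\Eb\prod_{O}(1+\kappa^{2|O|}),
\]
where $O$ runs over the cycles of $\rho$ on $[q]^r$.

The permutation $\rho$ acts by independent uniform permutations $\rho_1,\rho_2$ on the first two coordinates.
Let $F_i$ be the number of fixed points of $\rho_i^2$.
At most $F_1F_2q^{r-2}$ cycles have length one or two, so the logarithm of the product is at most
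\[
\kappa^2F_1F_2q^{r-2}+\kappa^6M\leq\frac{\log q}{8q}(F_1^2+F_2^2)+\frac{(q\log q)^3}{M^2}.
\]
The last term is $o(1)$.
A set of size $j$ has at most $2^jj^{j/2}$ involutions, whence
\[
\Pb(F_1=j)\leq\binom qj2^jj^{j/2}\frac{(q-j)!}{q!}\leq6^jj^{-j/2}.
\]
Consequently
\[
\Eb\exp\Big(\frac{F_1^2\log q}{8q}\Big)-1\leq\sum_{j=1}^q6^jj^{-j/2}\Big[\exp\Big(\frac{j^2\log q}{8q}\Big)-1\Big].
\]
Each term tends to zero as $q\to\infty$.
For $3\leq j\leq q$ we have $(\log q)/q\leq(\log j)/j$, so the $j$th term is at most $6^jj^{-3j/8}$, which is summable.
By dominated convergence and the independence of $F_1$ and $F_2$, we conclude that $\chi^2=o(1)$.
\end{proof}

\subsection{Sample size theorem}

We now return to structures whose elements have no names.

\begin{thm}\label{thm:main}
Let $\Rc$ be closed under renaming and have finitely many isomorphism types, the largest with $r\geq2$ elements.
There are constants $c,C,k_0$, depending only on $\Rc$, such that the following hold for all $k\geq k_0$ and $0<\delta\leq1/200$, with $\Psi$ as in \eqref{eq:Psi}.
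\begin{itemize}
\item[(i)] If $n\geq C\Psi(k,\delta)$, there is a test based on $n$ relations that accepts with probability at least $0.99$ for all $f,g\in\Fc$ with $\varepsilon_f=\varepsilon_g$, and rejects with probability at least $0.99$ for all $f,g\in\Fc_{k,\delta}$ with $d(f,g)\geq\delta$.
\item[(ii)] If $n\leq c\Psi(k,\delta)$, every test based on $n$ relations errs with probability greater than $0.45$ on some pair $f,g\in\Fc_k$, without blips, for which either $\varepsilon_f=\varepsilon_g$ or $d(f,g)\geq\delta$.
\end{itemize}
\end{thm}

\begin{proof}
(i) We use a pilot sample to select the important elements and treat all others as blips.
The two pilots need not select corresponding sets, so we try several sets.
The exponentially small error in Proposition \ref{prop:test} makes this possible.

Put $t:=\delta/(700k)$, and take the first $n_0:=\lceil\Psi(k,\delta)\rceil$ relations of each structure as its pilot.
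Let $\nu_f(u):=f\{e:u\in v(e)\}$ be the propensity of $u$, so that $\sum_u\nu_f(u)\leq r$.
Let $\hat\nu_f(u)$ be the fraction of relations in the first pilot that contain $u$.
Define $\nu_g$ and $\hat\nu_g$ likewise.
Since $1/n_0<t$, Markov's inequality for the fourth central moment of a binomial variable gives, for either structure and any $u$,
\[
\Pb\big(|\hat\nu-\nu|>(\nu+t)/2\big)\leq\frac{16(3\nu^2n_0^{-2}+\nu n_0^{-3})}{(\nu+t)^4}\leq\frac{48\nu}{n_0^2t^3}.
\]
The sum of these bounds over $u$ is $o(1)$, because $n_0^2\geq k^3L\delta^{-4}$.
We may thus assume that in both structures
\begin{equation}\label{eq:pilot}
\hat\nu(u)\leq(3\nu(u)+t)/2\quad\text{and}\quad\nu(u)\leq2\hat\nu(u)+t\qquad\text{for all }u.
\end{equation}

Define
\[
A:=\{u:\hat\nu_f(u)\geq5t\},\quad B^+:=\{u:\hat\nu_g(u)\geq t\},\quad B^-:=\{u:\hat\nu_g(u)\geq17t\}.
\]
A blip occurs in at most a fraction $1/n_0<t$ of a pilot, so it belongs to none of these sets.
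Let $k':=211rk$.
If $A$ or $B^+$ has more than $k'$ elements, accept.
Otherwise, name the elements of $A$ and of $B^+$ by independent uniformly random injections into $[k']$.

For each $B$ with $B^-\subseteq B\subseteq B^+$, turn the remaining relations into cells of $\Cc_{k'}$ by declaring every element outside $A$ in the first structure, and outside $B$ in the second, to be a blip.
Apply Proposition \ref{prop:test} to these cells with parameters $k'$ and $0.4\delta$.
Accept if at least one choice of $B$ leads to acceptance.
The same relations serve for every $B$, so $C\Psi(k,\delta)$ relations suffice.

Because the names are assigned at random, the law of the verdict does not depend on the representatives chosen for the two observed structures.
The procedure is therefore a test, and we may analyze it using the sequences of cells that generated the structures.
Given the pilots and the injections, the cells passed to Proposition \ref{prop:test} are i.i.d.\ from renamed copies of $f^A$ and $g^B$.
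Here $f^A$ is the image of $f$ under turning the elements outside $A$ into blips.

Suppose that $\varepsilon_f=\varepsilon_g$.
The law of the verdict depends only on $\varepsilon_f$ and $\varepsilon_g$, so we may take $g=f$.
Then \eqref{eq:pilot} gives $\hat\nu_f\leq3\hat\nu_g+2t$ and $\hat\nu_g\leq3\hat\nu_f+2t$, whence $B^-\subseteq A\subseteq B^+$.
Either we accept at once, or the choice $B=A$ leads to acceptance with probability at least $1-\exp(-k')$.

Suppose instead that $f,g\in\Fc_{k,\delta}$ and $d(f,g)\geq\delta$.
By \eqref{eq:pilot}, each element of $B^+$ has propensity at least $t/3$.
Since $\sum_{u\notin E_g}\nu_g(u)\leq r\delta/10$,
\[
|B^+|\leq k+3r\delta/(10t)\leq k',
\]
and similarly $|A|\leq k'$.
Again by \eqref{eq:pilot}, each element outside $B^-$ has propensity less than $35t$.
For every $B$ that we try,
\[
\sum_e|g_e-g^B_e|\leq2g\{e:v(e)\not\subseteq B\}\leq2(\delta/10+35tk)=0.3\delta.
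\]
The same bound holds for $f$ and $f^A$, so $d(f^A,g^B)\geq0.4\delta$.
The probability that some $B$ leads to acceptance is at most $2^{k'}\exp(-k')=o(1)$.

\smallskip
(ii) A test may ignore relations, so we may take $n=\lfloor c\Psi(k,\delta)\rfloor\geq k$.
Then $n$ is at most $2c$ times one of the two terms of \eqref{eq:Psi}.
For small $c$, this implies
\[
n^3\eta^4\leq c_1M^2q\qquad\text{or}\qquad n^2\eta^4\leq Mq(\log q)/256.
\]
If the first inequality holds and $n>M/4$, then $n^2\eta^4\leq4c_1Mq$, so the second holds too.
Propositions \ref{prop:pairs} and \ref{prop:cycles} thus provide a hard pair in every case.

Suppose that a test has error probability at most $0.45$ on all the pairs described in (ii).
Given counts $(X,Y)$ as in Definition \ref{defn:hard}, list the cells of each sample in uniformly random order, keep the first $n$, erase the names, and apply the test.
Since $|a|,|b|\geq2n$, both lists are long enough with probability $1-o(1)$.
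Given $(a,b)$ and this event, the retained cells are i.i.d.\ from $a/|a|$ and $b/|b|$.
By (a) and (b), we accept with probability at least $0.55-o(1)$ under $Q_0$ and at most $0.45+o(1)$ under $Q_1$.
This contradicts (c).
\end{proof}

\subsection{Special cases}

For edge exchangeable graphs, directed or undirected, Theorem \ref{thm:main} gives the sample size
\[
k^{5/3}\delta^{-4/3}+k^{3/2}\delta^{-2}\sqrt{\log k}.
\]
For coauthor lists with at most $r$ authors, or paths through at most $r$ nodes, it gives \eqref{eq:Psi}.
The internal structure of the relations affects only the constants.

With common names for the elements, the sample size is $k^{2r/3}\delta^{-4/3}+k^{r/2}\delta^{-2}$ \cite{CDVV}.
Erasing the names thus multiplies the first term by $k^{1/3}$ and the second by $\sqrt{k\log k}$, for every $r\geq2$.
The first term of \eqref{eq:Psi} dominates when $\delta\geq k^{-(r-1)/4}(\log k)^{3/4}$.
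At fixed $\delta$, the lower bound comes from Proposition \ref{prop:pairs}, in which the hidden correspondence only swaps elements within known pairs.
One bit of uncertainty per element is then as costly, up to a constant factor, as losing the names altogether.

The theorem also confirms that $d$ separates exactly the distinct laws.
If $d(f,g)=0$, then coupling the sampled cells shows that $\varepsilon_f=\varepsilon_g$.
If $d(f,g)>0$, then part (i), with $\delta$ small and $k$ large, shows that $\varepsilon_f\neq\varepsilon_g$.

Random partitions correspond to $r=1$, and their exclusion is necessary.
At fixed $\delta$, formula \eqref{eq:Psi} would demand at least order $k$ observations, whereas $k/\log k$ suffice in the absence of blips, as recalled in Section \ref{section:introduction}.
Our lower bounds break down at \eqref{eq:far}: when $r=1$, there are enough permutations to align two independent sign patterns almost perfectly.

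\section{Concluding}

The representation in \cite{CD} supplies a nonparametric model for anonymized interaction data, and Theorem \ref{thm:main} settles the order of the sample size for the two-sample problem in that model.
At fixed $\delta$, two populations can be compared when only a fraction of order $k^{-(r-1)/3}$ of the possible relations has been seen.
For graphs, the sample needed is nevertheless larger, by a power of $k$, than the threshold for detecting correlation between dense random graphs.

The result is information-theoretic.
Our test searches over all correspondences, and we do not know whether a polynomial-time test attains \eqref{eq:Psi}.
We have also kept $r$ fixed and assumed nothing about how the propensities decay.
Part (i) applies to populations with power-law propensities, but the optimal sample size within such a smaller class may be lower.

\end{document}
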